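# A Reciprocity Law for the Neural Tangent Kernel and Its Influence on Alignment and Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal feature evolution (OFE), a model of Shan and Bordelon, predicts that training adds a rank-one spike along the labels to the neural tangent kernel (NTK). We ask which networks with several outputs can end training with this kernel. We first show that fully connected networks with one hidden layer, and fully connected linear networks of any depth, obey a reciprocity law at all weights: every cross-head block of the NTK is symmetric. This excludes the OFE kernel whenever the label matrix has rank at least two. It caps the alignment of the full NTK at $\sqrt{(r+2)/(3r)}$, where $r$ is the effective rank of the labels. For balanced one-hot labels it also fixes a trade-off between alignment and kernel specialization, with the optimum at a specialization ratio of three. Both bounds are sharp. We then show that a second hidden layer removes the obstruction. For any distinct inputs and any nonzero labels, gradient flow on randomly initialized sigmoid networks, in a specially scaled wide limit, ends at a multiple of the OFE kernel with any prescribed spike strength. On $C$ orthonormal inputs with centered one-hot labels, these networks halve the error from zero output with a time-integrated kernel trace arbitrarily close to $\log 2$. One-hidden-layer and linear networks need at least $2(C-1)/3$.

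## 1 Introduction

The tangent kernel of a network (Jacot et al., 2018) changes when the network learns features, and it tends to turn toward the labels. Shan and Bordelon (2021) explained the benefit of this with OFE, in which the tangent features themselves move so as to speed up training. The model ends at the kernel $K_0+\gamma yy^\top$. They found the same form in deep linear networks with one output, with depth in the role of $\gamma$. They also used OFE to motivate *kernel specialization*, the preference of each output head's subkernel for that head's own target.

With $C$ outputs the NTK has $C^2$ blocks, and specialization concerns only the $C$ diagonal ones. OFE, applied to the stacked outputs, prescribes all of them. We ask whether a network can follow that prescription, and how close it can come if it cannot. Our contributions are as follows.

- We identify a symmetry of the NTK in fully connected networks that are linear or have one hidden layer. It excludes the OFE kernel for labels of rank at least two and gives a sharp ceiling on alignment (Secs. 4.1 and 4.2).
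- For these networks and balanced one-hot labels, we determine the exact trade-off between specialization and alignment (Sec. 4.3).
- We show that training can approach the ceiling. The result concerns centered alignment, orthonormal inputs and a scaled sigmoid network with a frozen random readout (Sec. 5).
- We prove that suitably scaled wide networks with two hidden layers end gradient flow at the OFE kernel, up to a scalar, for arbitrary distinct inputs (Sec. 6.1). On orthonormal inputs with centered one-hot labels, this gives a gap of order $C$ in trace-normalized training time (Sec. 6.2).

## 2 Related Work

Baratin et al. (2021) measured the alignment of the full multi-output NTK in trained networks, using the centered alignment of Cortes et al. (2012). Lou et al. (2021) generalized OFE in a study of layerwise alignment. Seleznova et al. (2023) derived neural collapse from an assumed block structure in which the cross-head blocks vanish. Atanasov et al. (2022) computed the final NTK of deep linear networks from small initialization, for one output and for several. To our knowledge, the OFE kernel has previously been derived from gradient flow only in linear networks with one output, and the bounds of Sec. 4 have not appeared.

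Kronecker structure in network gradients is well known (Arora et al., 2018; Papyan, 2020). The view of a matrix-valued kernel as a bipartite quantum state is due to Huusari and Kadri (2021), who designed entangled kernels and learned them by alignment. In that language, our reciprocity law is invariance under the partial transpose of Peres (1996), a known property of real separable states (Caves et al., 2001). Bounds on the overlap of separable states with a maximally entangled state are classical (Horodecki and Horodecki, 1999). We apply these ideas to the kernels that network architectures produce.

Littwin et al. (2021) showed that a finite layer below an infinitely wide one can learn features, and one of our constructions has this shape. Our convergence proof uses the path-length argument of Oymak and Soltanolkotabi (2019) and a balancing law in the spirit of Du et al. (2018).

## 3 Preliminaries: The Full NTK and Optimal Feature Evolution

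Let $x^1,\dots,x^P$ be the inputs, $Y\in\mathbb R^{P\times C}$ a nonzero label matrix, and $F(\theta)\in\mathbb R^{P\times C}$ the outputs. We identify matrices with vectors so that $uv^\top$ corresponds to $u\otimes v$. We write $y$ for the vector of $Y$, and $[w]=ww^\top$.

Parameter $\theta_k$ has a learning rate $\eta_k\ge0$. Gradient flow on $\frac12\|\Delta\|_F^2$, with $\Delta=F-Y$, gives

$$\dot\Delta=-K\Delta,\qquad K=\sum_k[J_k],\qquad J_k=\sqrt{\eta_k}\,\frac{\partial F}{\partial\theta_k}.\tag{1}$$

The entry of $K$ in row $(\mu,c)$ and column $(\nu,d)$ is $K^{c,d}_{\mu\nu}$. The alignment and the effective rank of the labels are

$$A(K)=\frac{y^\top Ky}{\|K\|_F\,|y|^2},\qquad r=\frac{\|Y\|_F^4}{\|Y^\top Y\|_F^2}.$$

One-hot labels with equal class sizes have $r=C$. With $H=I-\mathbf 1\mathbf 1^\top/P$, the centered alignment is that of $\bar K=(H\otimes I)K(H\otimes I)$ with the labels $HY$.

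OFE evolves the kernel by $\dot K=\gamma(K\Delta\Delta^\top+\Delta\Delta^\top K)$, which conserves $K+\gamma[\Delta]$. From zero output and $K_0\succ0$ it ends at

$$K_{\rm OFE}=K_0+\gamma\,yy^\top.\tag{2}$$

As $\gamma\to\infty$, its alignment tends to 1. The spike contributes $\gamma y_cy_d^\top$ to block $(c,d)$, where $y_c$ is column $c$ of $Y$. The diagonal blocks of the spike are the specialized subkernels of Shan and Bordelon.

We compare networks with the endpoint (2), because the path cannot be matched. In a smooth model with zero initial output and label-independent initialization, $\dot K(0)$ is linear in $y$. In OFE it is quadratic.

## 4 How Reciprocity Limits Kernel Alignment

### 4.1 One-Hidden-Layer and Linear Networks Have Reciprocal Kernels

Let $\mathcal S$ be the class of networks that compute $h=\phi(Wx+b)$ and then apply any number of affine layers, with no weight sharing. The widths, learning rates and coordinatewise activation $\phi$ are arbitrary. At a kink, any value may be used for $\phi'$. The class contains all fully connected networks that are linear or have one hidden layer.

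Call $K$ *separable* if it is a finite sum of terms $[u\otimes v]$ with real $u,v$. Call a symmetric $K$ *reciprocal* if

$$K^{c,d}_{\mu\nu}=K^{d,c}_{\mu\nu}\quad\text{for all }\mu,\nu,c,d.\tag{3}$$

Symmetry of $K$ exchanges heads and samples together, whereas (3) exchanges the heads alone. It says that training head $d$ on $x^\nu$ moves head $c$ on $x^\mu$ exactly as much as training head $c$ on $x^\nu$ moves head $d$ on $x^\mu$.

**Proposition 1.** *For a network in $\mathcal S$, both $K$ and $\bar K$ are separable and reciprocal at all weights. If $K_0$ is reciprocal, $\gamma>0$ and $\operatorname{rank}Y\ge2$, then $K_{\rm OFE}$ is not a limit of rescaled NTKs from $\mathcal S$.*

*Proof.* Let $M$ be the product of the weight matrices above a given layer. It does not depend on the sample. In the first layer, with preactivation $z$,

$$\partial F_{\mu c}/\partial W_{ij}=x^\mu_j\phi'(z^\mu_i)\,M_{ci}.$$

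In a later layer with input $h$, the derivative is $h_j^\mu M_{ci}$. For biases, replace $x_j^\mu$ or $h_j^\mu$ by 1. Each $J_k$ is therefore of the form $uv^\top$, and so is $HJ_k$. The entries $u_\mu u_\nu v_cv_d$ of $[u\otimes v]$ satisfy (3).

Reciprocal matrices form a closed linear subspace. The matrix $yy^\top$ lies in it exactly when $Y_{\mu c}Y_{\nu d}=Y_{\mu d}Y_{\nu c}$ for all indices, that is, when $\operatorname{rank}Y\le1$. ∎

For a single output, (3) is vacuous. This is why the obstruction does not appear in the scalar theory.

### 4.2 A Ceiling on Alignment

**Theorem 1.** *Every nonzero reciprocal $K\succeq0$ satisfies*

$$A(K)\le\sqrt{\frac{r+2}{3r}}.$$

*For every $Y$, some separable kernel attains equality.*

*Proof.* Conjugation by $O_1\otimes O_2$, with $O_1,O_2$ orthogonal, preserves positivity and reciprocity. We may therefore assume that $Y$ is diagonal, with nonzero entries $s_i>0$ and $\sum s_i^2=1$. Then $\sum s_i^4=1/r$. For $i\ne j$ put

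$$a_i=K^{i,i}_{ii},\qquad b_{ij}=K^{i,j}_{ij},\qquad e_{ij}=K^{j,j}_{ii}.$$

By (3), $b_{ij}$ also appears in row $(i,j)$ and column $(j,i)$. The diagonal entries in those two rows are $e_{ij}$ and $e_{ji}$. Positivity and a count of distinct entries give

$$b_{ij}^2\le e_{ij}e_{ji},\qquad \|K\|_F^2\ge\sum_ia_i^2+\sum_{i\ne j}\left(2b_{ij}^2+e_{ij}^2\right).\tag{4}$$

Hence $\|K\|_F^2\ge\sum a_i^2+3\sum b_{ij}^2$. Since $y^\top Ky=\sum s_i^2a_i+\sum_{i\neq j}s_is_jb_{ij}$, Cauchy–Schwarz gives

$$A(K)^2\le\sum_is_i^4+\frac13\sum_{i\ne j}s_i^2s_j^2=\frac{r+2}{3r}.$$

For equality, take $K=\mathbb E[u\otimes v]$ with $u_i=v_i=\sqrt{s_i}\,g_i$, where the $g_i$ are independent standard Gaussians and the other coordinates vanish. This is separable by Carathéodory's theorem. It has $a_i=3s_i^2$ and $b_{ij}=e_{ij}=s_is_j$, and no nonzero entries besides those counted in (4). Thus $y^\top Ky=1+2/r$ and $\|K\|_F^2=3(1+2/r)$. ∎

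For ten balanced classes the ceiling is $0.632$, and it decreases to $1/\sqrt3$ as $C$ grows. In particular, depth cannot drive the full alignment of a linear network to 1 when $r>1$.

### 4.3 Specialization Competes with Alignment

Take one-hot labels with $C\ge2$ classes of equal size. Shan and Bordelon track specialization through the forms $B^c(y_d)=y_d^\top K^{c,c}y_d$. We define the *specialization ratio* $\rho$ as the average of $B^c(y_c)$ divided by the average of $B^c(y_d)$ over $c\ne d$. If the latter vanishes, we set $\rho=\infty$.

**Theorem 2.** *For these labels, every nonzero reciprocal $K\succeq0$ satisfies*

$$A(K)\le\frac{\rho+C-1}{\sqrt{C\,(\rho^2+3(C-1))}},$$

*with the value $1/\sqrt C$ at $\rho=\infty$. For every finite $\rho\ge1$, some separable kernel attains equality. The bound is largest at $\rho=3$.*

*Proof.* Rotate only the sample space, so that $y_c/|y_c|$ becomes the $c$th basis vector, and normalize $|y|=1$. Let $a,b,e$ be the averages of $a_i,b_{ij},e_{ij}$. Then $\rho=a/e$, and (4) gives $|b|\le e$ and

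$$A(K)\le\frac{a+(C-1)b}{\sqrt{C\,(a^2+(C-1)(2b^2+e^2))}}.$$

If $e=0$, then $b=0$ and $A\le1/\sqrt C$. Otherwise scale to $e=1$. The derivative of the right side in $b$ has the sign of $\rho^2+C-1-2\rho b$, which is nonnegative for $b\le1$. Setting $b=1$ proves the bound. Its derivative in $\rho$ has the sign of $3-\rho$.

Equality holds for $\mathbb E[u\otimes v]$ when $u_i=v_i$, $i\le C$, are independent and symmetric, with variance 1 and fourth moment $\rho$. One such law puts mass $1/(2\rho)$ at each of $\pm\sqrt\rho$ and the rest at zero. ∎

Under OFE, specialization and alignment grow together: $\rho\to\infty$ and $A\to1$. In $\mathcal S$, specialization beyond a ratio of three lowers the attainable alignment, and perfect specialization allows only $1/\sqrt C$.

The equality cases above are approached by actual networks that fit the labels. Appendix A shows this for linearly independent inputs, suitable layerwise learning rates, and any differentiable activation whose derivative takes both signs, such as GELU or SiLU.

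## 5 Dynamics of Alignment with One Hidden Layer

We next show that gradient flow can approach the ceiling. We use the noiseless orthogonal mixture of Shan and Bordelon, with one point per class and centered labels:

$$P=C\ge3,\qquad x^c=e_c,\qquad Y=H,\qquad r=C-1.\tag{5}$$

Draw $N$ independent uniform unit vectors in $\mathbf 1^\perp\subset\mathbb R^C$. Let $v_1,\dots,v_m$ be all their coordinate permutations, so $m=N\,C!$. With $\sigma$ the logistic sigmoid, set

$$f(x)=\frac1{\epsilon m}\sum_{i=1}^mv_i\,\sigma_\epsilon(b_i+\epsilon\,w_i\cdot x),\qquad \sigma_\epsilon(z)=\frac{\sigma(z+\log\epsilon)}{\epsilon}=\frac{e^z}{1+\epsilon e^z}.$$

The $v_i$ are frozen. The $w_i$ and $b_i$ start at zero and have learning rates $m$ and $gm$.

**Theorem 3.** *On task (5), for fixed $N,g$ and small $\epsilon$, gradient flow converges to zero loss. Almost surely,*

$$\lim_{N\to\infty}\lim_{g\to\infty}\lim_{\epsilon\to0}A(\bar K(\infty))=\sqrt{\frac{C+1}{3(C-1)}},$$

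*which is the ceiling of Theorem 1.*

The proof is in Appendix B. In the exponential tail of the sigmoid, a bias multiplies the output of its neuron. Each neuron thus acquires a trainable gain, whose centered tangent feature becomes proportional to $v_i\otimes v_i$. Summing over neurons produces the extremal kernel of Theorem 1.

## 6 Mechanisms of Optimal Feature Evolution with Two Hidden Layers

### 6.1 Gradient Flow Reaches the OFE Kernel

A gain shared by all neurons would have a tangent feature proportional to $F$ itself, which equals $Y$ after training. A network in $\mathcal S$ has no such parameter. We show that a lower layer can supply one collectively, by shifting all preactivations of the next layer together.

Fix $g>0$. In both networks below, every weight and bias is trained with learning rate 1. The readout $V$ and the biases start at zero, and $W^1$ has independent $\mathcal N(0,1)$ entries.

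**Network (a)** has a linear layer and a sigmoid layer, both of width $n$. The entries of $W^2$ are independent $\mathcal N(n^{-1/4},1)$, and

$$z=n^{-1/2}W^2\left(W^1x+\sqrt g\,n^{1/4}b^1\right)+b^2-\tfrac18\log n,\qquad f=n^{-3/8}V\sigma(z).$$

**Network (b)** has two sigmoid layers, of widths $n$ and $m$. The entries of $W^2$ are independent $\mathcal N(0,1)$. With $R=n^{1/3}$,

$$h=\frac{2R}{\sqrt n}\,\sigma\!\left(\frac2RW^1x+\sqrt g\,n^{-1/6}b^1\right),\qquad f=\frac{e^{2R^2}}{\sqrt m}\,V\sigma\left(W^2h+b^2-3R^2\right).$$

Define

$$\Phi_{\mu\nu}=e^{|x^\mu+x^\nu|^2/2},\qquad K_0=\Phi\otimes I_C,\qquad \kappa=y^\top K_0^{-1}y.$$

The matrix $\Phi$ is a diagonal rescaling of a Gaussian kernel matrix, so it is positive definite for distinct inputs.

**Theorem 4.** *Fix distinct inputs and any nonzero labels, and let $\gamma>0$ solve $\gamma e^{\kappa\gamma}=g$. Let $n\to\infty$, taking $m\ge m_0(n)$ in network (b) for a sufficiently large $m_0(n)$. In both networks, gradient flow converges to zero loss with probability tending to one. Moreover, in probability,*

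$$K(0)\to K_0,\qquad K(\infty)\to e^{\kappa\gamma}\left(K_0+\gamma\,yy^\top\right).$$

Every $\gamma>0$ arises from some $g$. Together with Proposition 1, this answers our question. For labels of rank at least two, a fully connected network needs two hidden layers to approach the OFE kernel up to scale, and two suffice. Network (a) represents only functions that one hidden layer can represent, so the obstruction comes from the parametrization.

We sketch the mechanism here and give the proof in Appendices C and D. One direction in $b^1$ multiplies all last-layer features by a common factor $e^s$. In (a), this direction comes from the small mean of $W^2$. In (b), the high threshold selects the neurons whose weights correlate with the mean activation of the first layer. The kernel is then approximately $e^{2s}K_0+g[F]$. The balancing law $s\approx\frac g2\|V\|_F^2$ determines the final value of $s$.

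### 6.2 How the Second Hidden Layer Influences Training

To compare architectures we must discount the overall size of the kernel. For a run that starts at $F=0$, let $T$ be the first time at which $\|\Delta\|_F=|y|/2$, and define

$$\mathcal B=\int_0^T\operatorname{Tr}K(t)\,dt.$$

This is the time needed to halve the error when the learning rate is adjusted to keep the trace at 1.

**Theorem 5.** *Consider absolutely continuous solutions of (1) with $F(0)=0$ and $T<\infty$.*

1. *Every model has $\mathcal B\ge\log2$.*
2. *Every network in $\mathcal S$ has $\mathcal B\ge\frac23\|Y\|_F^2/\|Y\|_{\rm op}^2$. On task (5) this is $\frac23(C-1)$.*
3. *On task (5), the networks of Theorem 4 have $\mathcal B\to\log2$ as first $n\to\infty$, in probability, and then $g\to\infty$.*

The proof is in Appendix E. The second bound is nearly exact for separable kernels. On task (5), the constant kernel with one unit term for each singular pair of $Y$ has $\mathcal B=(C-1)\log2\approx0.693\,(C-1)$.

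## 7 Conclusions

For several outputs, the cross-head blocks of the NTK decide whether a network can reach the OFE kernel. In fully connected networks that are linear or have one hidden layer, these blocks are symmetric. That symmetry determines the best alignment and the best specialization ratio, and the underlying separability bounds the trace-normalized speed of learning. With two hidden layers and suitable scaling, gradient flow from random weights breaks the symmetry and ends at the OFE kernel up to a scalar.

### Limitations and Future Directions

The upper bounds hold at all weights, but Theorems 3 and 4 use scalings chosen to expose the mechanism. The parameter $g$ is exponential in $\gamma$, and we do not estimate $m_0(n)$. We have not shown how far deep ReLU networks at standard initialization depart from reciprocity. The antisymmetric parts of the blocks $K^{c,d}$ would measure this directly.

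Weight sharing and trainable output gains fall outside $\mathcal S$. Theorem 5 normalizes by the trace, whereas the stability of full-batch gradient descent depends on the operator norm. All results concern the training set.

## A Separable Kernels Are Limits of One-Hidden-Layer NTKs

Suppose that the inputs are linearly independent and that $\phi$ is differentiable, with $\phi'$ taking both signs. We show that any separable $K=\sum_k[u_k\otimes v_k]$ is a limit of rescaled NTKs of one-hidden-layer networks with $F=Y$.

By Darboux's theorem, the range of $\phi'$ contains an interval around zero. Rescale each pair $(u_k,v_k)$, keeping $u_k\otimes v_k$ fixed, so that the entries of $u_k$ lie in this interval. By linear independence there is $w_k$ with $\phi'(w_k\cdot x^\mu)=u_{k\mu}$ for all $\mu$. Use two neurons with input weights $w_k$, zero bias and readouts $\pm\alpha v_k$. Their outputs cancel, and their biases contribute $2\alpha^2[u_k\otimes v_k]$ to the NTK.

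Since $\phi$ is nonconstant and the preactivations can be prescribed freely, the vectors $(\phi(w\cdot x^\mu))_\mu$ span $\mathbb R^P$. A fixed set of further neurons therefore fits $Y$. Give the first-layer weights learning rate $\eta$ and all other parameters rate 1. The NTK divided by $2\alpha^2$ tends to $K$ as $\alpha\to\infty$ and $\eta\to0$. ∎

## B Training Dynamics with One Hidden Layer

We prove Theorem 3. A permutation of the classes acts on inputs, heads and neurons, and it preserves the loss and the initial condition. By uniqueness of the flow, $F$ commutes with all permutation matrices. Also $F\mathbf 1=0$, because $v_i\perp\mathbf 1$. Hence $F=qH$, where

$$q=\frac1{(C-1)m\epsilon}\sum_{i,\mu}v_{i\mu}\,\sigma_\epsilon(b_i+\epsilon w_{i\mu}),\qquad q(0)=0.$$

In the clock $\tau$ defined by $\dot\tau=1-q$, the neurons decouple:

$$\frac{dw_{i\mu}}{d\tau}=v_{i\mu}\,\sigma_\epsilon'(b_i+\epsilon w_{i\mu}),\qquad \frac{db_i}{d\tau}=\frac g\epsilon\sum_\mu v_{i\mu}\,\sigma'_\epsilon(b_i+\epsilon w_{i\mu}).$$

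Since $\sum_\mu v_{i\mu}=0$, these expressions and $q$ extend smoothly to $\epsilon=0$. There the equations read $w_i'=e^{b_i}v_i$ and $b_i'=ge^{b_i}v_i\cdot w_i$. Their solution is

$$w_i=\omega v_i,\qquad b_i=g\omega^2/2,\qquad \omega'=e^{g\omega^2/2},\qquad q=\frac{\omega e^{g\omega^2/2}}{C-1}.$$

This $q$ is strictly increasing and crosses 1 before $\omega$ blows up. The crossing value $\omega_*$ satisfies $g\omega_*^2e^{g\omega_*^2}=g(C-1)^2$.

By continuous dependence on $\epsilon$, the function $q$ also reaches 1 for small $\epsilon$, and its first hitting point converges to the one above. Since $\dot\tau=1-q$, gradient flow converges to that hitting point.

For the weight $w_{i\mu}$, the tangent feature is $m^{-1/2}\sigma'_\epsilon\,e_\mu v_i^\top$. For the bias $b_i$, the centered tangent feature is

$$\sqrt{g/m}\;\epsilon^{-1}H\big(\sigma_\epsilon'(b_i+\epsilon w_{i\mu})\big)_\mu\,v_i^\top\ \longrightarrow\ \sqrt{g/m}\;e^{g\omega_*^2/2}\,\omega_*\,v_iv_i^\top.$$

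Therefore, as $\epsilon\to0$,

$$\bar K(\infty)\to e^{g\omega_*^2}\left(H\otimes\frac1m\sum_i[v_i]+g\omega_*^2\,\frac1m\sum_i[v_i\otimes v_i]\right).$$

As $g\to\infty$ we have $g\omega_*^2\to\infty$, so the second term dominates. As $N\to\infty$, the strong law gives $\frac1m\sum_i[v_i\otimes v_i]\to\mathbb E[v\otimes v]$, with $v$ uniform on the unit sphere of $\mathbf 1^\perp$. This is a positive multiple of the same expectation for $v\sim\mathcal N(0,H)$, which attains equality in Theorem 1 for $Y=H$. ∎

## C A Shared Gain Produces the OFE Kernel

Consider a sequence of smooth models $F=\Psi(\vartheta)V^\top$, where $\Psi$ has one row per sample. They are trained with unit learning rates from $(\vartheta_0,V=0)$. Write $\Psi_0=\Psi(\vartheta_0)$. Fix $\Phi\succ0$ with least eigenvalue $\lambda$, define $K_0,\kappa,\gamma$ from $\Phi$ and $g$ as in Sec. 6.1, and put $B=2|y|/\sqrt\lambda$.

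**Lemma 1.** *Suppose that $\Psi_0\Psi_0^\top\to\Phi$, and that there are vectors $a$ with $|a|^2=g$ such that*

$$\sup_{|\vartheta-\vartheta_0|\le B}\ \sup_{|\zeta|=1}\ \big\|D\Psi(\vartheta)\zeta-\langle a,\zeta\rangle\Psi(\vartheta)\big\|_F\to0.\tag{6}$$

*Then the flow eventually converges to zero loss, $K(0)\to K_0$, and $K(\infty)\to e^{\kappa\gamma}(K_0+\gamma yy^\top)$. With $s=\langle a,\vartheta-\vartheta_0\rangle$, the triple $(F,s,K)$ converges uniformly on bounded time intervals to the solution of*

$$K=e^{2s}K_0+g[F],\qquad \dot F=-K\Delta,\qquad \dot s=-g\langle F,\Delta\rangle,\qquad F(0)=0,\ s(0)=0.\tag{7}$$

*Proof.* All $o(1)$ terms are uniform over the ball of radius $B$ around the initial parameters $\theta_0=(\vartheta_0,0)$. On this ball, $|s|\le\sqrt gB$ and $\|V\|_F\le B$. Integrating the derivative of $e^{-s}\Psi$ along a segment and using (6) gives $\Psi=e^s\Psi_0+o(1)$. Condition (6) also gives $\nabla_\vartheta F_{\mu c}=F_{\mu c}\,a+o(1)$. Hence

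$$K=e^{2s}K_0+g[F]+o(1),\qquad \dot s=-g\langle F,\Delta\rangle+o(1)\|\Delta\|_F.\tag{8}$$

*Balancing.* Until the flow leaves the ball, $K\succeq\frac12\lambda e^{-2\sqrt gB}I$. So $\Delta$ decays exponentially and $\int\|\Delta\|_F\,dt=O(1)$. From $\dot V=-\Delta^\top\Psi$ we get $\frac{d}{dt}\frac12\|V\|_F^2=-\langle F,\Delta\rangle$. Comparing with (8),

$$s=\tfrac g2\|V\|_F^2+o(1).\tag{9}$$

*Confinement.* By (9), $s\ge-o(1)$, so in fact $K\succeq\frac\lambda2I$ until exit. Since $|\dot\theta|^2=\Delta^\top K\Delta$,

$$-\frac d{dt}\|\Delta\|_F=\frac{\Delta^\top K\Delta}{\|\Delta\|_F}\ge\sqrt{\lambda/2}\;|\dot\theta|.$$

The path therefore has length at most $\sqrt{2/\lambda}\,|y|<B$. It never leaves the ball, and it converges to a point with $F=Y$.

*The endpoint.* Let $\Pi$ project onto the row space of $\Psi_0$. Then $\dot V(I-\Pi)=o(1)\|\Delta\|_F$, so $V=V\Pi+o(1)$. At the endpoint, $\Psi_0V^\top=e^{-s}Y+o(1)$. It follows that

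$$\|V\|_F^2=\operatorname{Tr}\left(V\Psi_0^\top(\Psi_0\Psi_0^\top)^{-1}\Psi_0V^\top\right)+o(1)=e^{-2s}\kappa+o(1).$$

With (9), this gives $2se^{2s}=g\kappa+o(1)$, so $2s\to\kappa\gamma$. Substitution in (8) gives $K(\infty)$. The claim about $K(0)$ is immediate from $V=0$, and (7) follows from (8) by Grönwall's inequality. ∎

## D Two Hidden Layers Produce a Shared Gain

We verify the hypotheses of Lemma 1 in probability. Theorem 4 then follows by passing to almost surely convergent subsequences.

Here $\vartheta=(W^1,b^1,W^2,b^2)$. The vector $a$ equals $\sqrt{g/n}\,\mathbf 1$ in the $b^1$ coordinates and zero elsewhere. We write $\delta$ for the derivative in a unit direction $\zeta$, and we treat one input $x$ at a time. All estimates are uniform over the ball and over $\zeta$, and orders are in probability.

### D.1 Network (a)

Write $W^2=n^{-1/4}\mathbf 1\mathbf 1^\top+\Xi$ and $h=W^1x+\sqrt g\,n^{1/4}b^1$. On the ball, $\|\Xi\|_{\rm op}=O(\sqrt n)$, $|h|=O(\sqrt n)$ and $|\delta h|=O(n^{1/4})$. We have

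$$\delta z=\langle a,\zeta\rangle\mathbf 1+n^{-3/4}\mathbf 1\mathbf 1^\top\delta W^1x+n^{-1/2}\Xi\,\delta h+n^{-1/2}\delta W^2h+\delta b^2.$$

Each term after the first has Euclidean norm $O(n^{1/4})$. Integrating along a segment gives $z=z_0+s\mathbf 1+O(n^{1/4})$, where $z_0$ is the initial preactivation.

The row of $\Psi$ for $x$ is $n^{-3/8}\sigma(z)$. Since $\sigma'=\sigma-\sigma^2$ is bounded, the corresponding row in (6) has norm at most

$$n^{-3/8}\left(O(n^{1/4})+\sqrt g\,|\sigma(z)^2|\right).\tag{10}$$

Put $p=z_0+\frac18\log n$. Given the initial $W^1$, the vectors $(p_i^\mu)_\mu$ are i.i.d. Gaussian across $i$. Their means are $O(n^{-1/4})$, and their covariances tend to $x^\mu\cdot x^\nu$. Because $\sigma^2$ is Lipschitz and $\sigma(t)\le e^t$,

$$|\sigma(z)^2|\le O(n^{1/4})+e^{2s}n^{-1/4}\Big(\sum_ie^{4p_i}\Big)^{1/2}=O(n^{1/4}).$$

So (10) is $O(n^{-1/8})$, which proves (6). Finally, the conditional law of large numbers, with uniformly bounded Gaussian exponential moments, gives

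$$(\Psi_0\Psi_0^\top)_{\mu\nu}=\frac1n\sum_i\frac{e^{p_i^\mu}}{1+n^{-1/8}e^{p_i^\mu}}\cdot\frac{e^{p_i^\nu}}{1+n^{-1/8}e^{p_i^\nu}}\to e^{|x^\mu+x^\nu|^2/2}.$$

### D.2 Network (b)

*The first layer.* Let $t$ be the first-layer preactivation and $\hat u=\mathbf 1/\sqrt n$. Write

$$h=R\hat u+\xi,\qquad \xi=\frac R{\sqrt n}\tanh(t/2),\qquad \chi=2R\,\hat u\cdot\xi=\frac{2R^2}n\sum_j\tanh(t_j/2).$$

On the ball, $\max_j|t_j|=O(\sqrt{\log n}/R+n^{-1/6})\to0$. Direct differentiation gives

$$\frac{\partial\chi}{\partial b^1_j}=\sqrt{g/n}\,\tanh'(t_j/2),\qquad |\nabla_{W^1}\chi|\le\frac{2R|x|}{\sqrt n},\qquad |\delta\xi|=O(1/R).$$

Therefore

$$\delta\chi-\langle a,\zeta\rangle\to0,\qquad |\delta\xi|\to0.\tag{11}$$

At initialization, $\chi$ has mean zero and variance at most $4R^2|x|^2/n\to0$. Also $\xi^\mu\cdot\xi^\nu\to x^\mu\cdot x^\nu$ by the law of large numbers. With (11), this shows that $\chi$ and $|\xi|$ are bounded on the ball.

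*The limit $m\to\infty$.* Fix $n$ and the initial $W^1$, and let constants depend on them. The derivative of $\Psi$ in $(W^2,b^2)$ has norm $O(m^{-1/2})$. Now replace $(W^2,b^2)$ by their initial values. This changes $\Psi$ and its first-layer derivatives by $O(\sqrt{\log m/m})$, because $\sigma$ and $\sigma'$ are bounded and Lipschitz and the initial rows $w_i$ of $W^2$ satisfy $\max_i|w_i|=O(\sqrt{\log m})$.

After this replacement, the squared norm in (6) is an average over i.i.d. $w_i\sim\mathcal N(0,I_n)$. The summand is continuous in the first-layer parameters and direction, which range over a compact set, and it is bounded by a constant times $1+|w_i|^2$. The uniform law of large numbers applies. It therefore suffices to study expectations involving

$$\psi(w)=e^{2R^2}\sigma(w\cdot h-3R^2),$$

and to choose $m_0(n)$ so that, for $m\geq m_0(n)$, the errors are below $1/n$ with probability at least $1-1/n$.

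*The limit $n\to\infty$.* With $\varrho=1-\sigma(w\cdot h-3R^2)$, we have

$$\psi=e^{R\hat u\cdot w-R^2}\,e^{w\cdot\xi}\varrho,\qquad \delta\psi=\psi\,\varrho\;w\cdot\delta\xi.$$

Apply the Gaussian shift formula $\mathbb E\,e^{2R\hat u\cdot w-2R^2}G(w)=\mathbb E\,G(w+2R\hat u)$. It gives

$$\mathbb E\,\psi^\mu\psi^\nu=\mathbb E\,e^{\chi^\mu+\chi^\nu+w\cdot(\xi^\mu+\xi^\nu)}\tilde\varrho^\mu\tilde\varrho^\nu,$$

$$\mathbb E\left(\delta\psi-\langle a,\zeta\rangle\psi\right)^2=\mathbb E\,e^{2\chi+2w\cdot\xi}\,\tilde\varrho^{\,2}\left(\tilde\varrho\,(\delta\chi+w\cdot\delta\xi)-\langle a,\zeta\rangle\right)^2,$$

where $\tilde\varrho=1-\sigma(-R^2+R\hat u\cdot w+\chi+w\cdot\xi)$.

Since $\chi$ and $|\xi|$ are bounded, $\tilde\varrho\to1$ in every finite $L^p$, uniformly on the ball. By Hölder's inequality and (11), the second expectation tends to zero uniformly, which proves (6). At initialization, the first tends to $e^{|x^\mu+x^\nu|^2/2}$. ∎

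## E Bounds on Training Time

We prove Theorem 5.

**Part 1.** We have $-\frac d{dt}\log\|\Delta\|_F=\Delta^\top K\Delta/\|\Delta\|_F^2\le\operatorname{Tr}K$. Integration over $[0,T]$ gives the claim.

**Part 2.** In $\mathcal S$, each $J_k$ has rank at most one, so its nuclear norm $\|J_k\|_*$ equals its Frobenius norm. From $\dot F=-\sum_kJ_k\langle J_k,\Delta\rangle$ we obtain

$$\|\dot F\|_*\le\sqrt{\operatorname{Tr}K}\,\sqrt{\Delta^\top K\Delta}.$$

Moreover, $\int_0^T\Delta^\top K\Delta\,dt=\frac38|y|^2$. Cauchy–Schwarz in time gives $\|F(T)\|_*^2\le\frac38|y|^2\mathcal B$. On the other hand,

$$\|F(T)\|_*\,\|Y\|_{\rm op}\ge\langle F(T),Y\rangle\ge|y|^2-|y|\,\|\Delta(T)\|_F=\tfrac12|y|^2.$$

Combining the two inequalities proves the bound.

**Part 3.** On task (5), $\Phi=e\,\mathbf 1\mathbf 1^\top+\lambda I$ with $\lambda=e^2-e$, so $\Phi Y=\lambda Y$. The solution of (7) is then $F=qY$, with

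$$\dot q=\left(\lambda e^{2s}+g|y|^2q^2\right)(1-q),\qquad \dot s=g|y|^2q(1-q).$$

The quantity $E=2\lambda se^{2s}-g|y|^2q^2$ satisfies $\dot E=2\dot sE$ and $E(0)=0$, so it vanishes identically. Hence

$$\dot q=\lambda e^{2s}(1+2s)(1-q),\qquad \operatorname{Tr}K=e^{2s}(\operatorname{Tr}K_0+2\lambda s).$$

The level $q=1/2$ is crossed transversally. By Lemma 1, as $n\to\infty$,

$$\mathcal B\to\int_0^{1/2}\frac{\operatorname{Tr}K_0/\lambda+2s(q)}{1+2s(q)}\,\frac{dq}{1-q}.$$

For each $q>0$, the identity $E=0$ forces $s(q)\to\infty$ as $g\to\infty$. The first factor is at most $\operatorname{Tr}K_0/\lambda$ and tends to 1. Dominated convergence gives the limit $\log2$. ∎
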